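# A Characterization of All Solution Concepts with the Reduction Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott stated that lexicographic max-ordering is the only normalized solution concept of multicriteria combinatorial optimization that has the reduction and regularity properties. We show that this statement is false, and we determine all concepts with these properties. We consider concepts that are defined for every number $Q$ of objectives and depend only on the ordered lists of objective values, taken from an arbitrary set of reals. No continuity, symmetry or completeness is assumed. Reduction alone holds if and only if the concept combines a sum in an ordered abelian group with a lexicographic scan of the objectives. The regular concepts among these have a purely combinatorial description.

Three consequences follow. First, a necessary and sufficient condition on ties repairs the characterization. Second, for real values exactly 19 concepts with both properties are invariant under increasing changes of scale. Third, for normalized homogeneous concepts on $\mathbb N_0$ or $[0,\infty)$ that tie $(0,1)$ with $(1,0)$, regularity may be weakened to approximation within a factor $Q^{o(1)}$.

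**Keywords:** Multiple Criteria, Combinatorial Optimization, Lexicographic Max-Ordering, Separability, Ordered Groups

**AMS subject classification:** 90C29, 90C27, 91B14

## 1 Introduction

We fix a set $D\subseteq\mathbb R$ of admissible objective values, with at least two elements. A *problem* consists of a finite nonempty set $\mathcal F$ of feasible solutions and an arbitrary map $f=(f_1,\dots,f_Q):\mathcal F\to D^Q$. Small values are preferred. A solution concept says which feasible solutions are optimal. Ehrgott [6], who takes $D=\mathbb N$, studies three properties of such concepts.

**Normalization** A problem with one objective is solved by minimizing that objective.

**Regularity** Every optimal solution minimizes $\max_q f_q$.

**Reduction** If some objectives are fixed at the values they take in an optimal solution, then optimizing the other objectives yields exactly the optimal solutions that have these values.

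Theorem 1 of [6] asserts that these properties characterize lexicographic max-ordering (Lex-MO). Example 1 below refutes this: a concept can have all three properties and select no Lex-MO solution at all. We know of no earlier correction.

We replace the assertion by a complete classification. Theorem 1 describes all concepts with the reduction property, without assuming regularity or normalization. Theorem 2 lists those that are also regular.

Valid characterizations of Lex-MO are known in social choice and decision theory, where its maximization form is called leximin. See Hammond [8], d'Aspremont and Gevers [3], Deschamps and Gevers [4], Barberà and Jackson [1], Fortemps and Pirlot [7] and, for a related family, Chambers and Ye [2]. These results rely on a symmetric treatment of the criteria. Under symmetry it is also known that separable orders are represented by sums in ordered abelian groups, see Pivato [11]. What is new here is the determination of every way in which symmetry can fail.

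The closest classification without symmetry that we know is due to Lindner [10]. She lists the monomial preorders in one sequence of variables that are invariant under increasing maps of the indices. There an additive structure is given, whereas we have to construct one. We do so by the method of cancellation conditions of Kraft, Pratt and Seidenberg [9] and Scott [12].

Section 2 presents the counterexample and introduces scans. Section 3 defines solution concepts and derives the basic consequences of reduction. The two theorems and their corollaries are proved in Section 4, and Section 5 concludes.

## 2 Lexicographic Max-Ordering and Scans

**Definition 1** *For $x\in D^Q$ let $\Theta(x)$ be the nonincreasing rearrangement of $x$. Lex-MO prefers $x$ to $y$ if $\Theta(x)<_{lex}\Theta(y)$. If $\Theta(x)\ne\Theta(y)$, we write $m(x,y)$ for the largest value that occurs with different multiplicities in $x$ and $y$.*

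Thus Lex-MO prefers the vector in which $m(x,y)$ occurs less often.

**Example 1** Let $D=\mathbb N$, and call a feasible solution optimal if its objective vector minimizes
$$\psi(x)=\sum_{q=1}^Q 2^{Qx_q-q}.$$
The exponents are distinct integers, ordered like the pairs $(x_q,-q)$ in the lexicographic order. Two different vectors are therefore compared as follows. Discard the indices at which they agree, and find the first remaining index that carries the largest remaining value. The vector that has this value there is the worse one. This order is a completion of the discrimin order of [5].

| $F$ | $f(F)$ | $\Theta(f(F))$ | $\psi(f(F))$ |
|---|---|---|---|
| $F_1$ | (1,4) | (4,1) | 66 |
| $F_2$ | (2,3) | (3,2) | 24 |
| $F_3$ | (3,1) | (3,1) | 33 |
| $F_4$ | (3,3) | (3,3) | 48 |

Table 1: The Problem of Example 1

In Table 1 the only minimizer of $\psi$ is $F_2$, and the only Lex-MO solution is $F_3$. We check in Section 3 that minimizing $\psi$ has all three properties.

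The comparison in Example 1 is an instance of the following construction.

**Definition 2** *A* scan *on $D$ consists of*

- *a complete preorder $\trianglelefteq$ on $D$, with strict part $\lhd$,*
- *a totally ordered set $T$ of* levels, *with least element $0$, and a symmetric surjective map $d:D\times D\to T$,*
- *a direction,* forward *or* backward, *for each level $t\neq0$,*

*such that*

(S1) *$d(a,b)=0$ if and only if $a\trianglelefteq b\trianglelefteq a$,*

(S2) *$d(a,c)=\max\{d(a,b),d(b,c)\}$ whenever $a\trianglelefteq b\trianglelefteq c$.*

*For $x,y\in D^Q$ put $t(x,y)=\max_q d(x_q,y_q)$. If $t(x,y)=0$, the scan is indifferent. Otherwise the* decisive index *is the first or the last $q$ with $d(x_q,y_q)=t(x,y)$, according as this level is forward or backward. The scan prefers $x$ if $x_q\lhd y_q$ at this index, and it prefers $y$ otherwise.*

The preorder $\trianglelefteq$ need not be related to the natural order of $D$. Sorting three values by $\trianglelefteq$ and applying (S2) gives

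(U) the largest of $d(a,b)$, $d(b,c)$, $d(a,c)$ occurs at least twice among them.

We call $L\subseteq D$ a *lower set* if $a\in D$ and $a<b\in L$ imply $a\in L$.

**Definition 3** *A* scanned Lex-MO rule *is given by a scan and lower sets $L_t$, $t\in T$, such that $L_0=\emptyset$, $L_t\subseteq L_{t'}$ for $t\le t'$, and*

(C) *if $a<b$ and $c\in L_{d(a,b)}$, then either $c<b$, or $c=b$ and $a\lhd b$.*

*The rule compares $x$ and $y$ by Lex-MO if $\Theta(x)\neq\Theta(y)$ and $m(x,y)\notin L_{t(x,y)}$. In all other cases it compares them by the scan.*

Lex-MO itself is the case $T=\{0\}$. To obtain Example 1, let $\trianglelefteq$ be $\le$, and put $d(a,c)=t_c$ for $a<c$, where the levels $t_c$ are forward and increase with $c$. Take $L_{t_c}=\{a\in D\mid a\le c\}$. Then the scan decides every comparison.

## 3 Solution Concepts

**Definition 4** (Ehrgott [6]) *A* solution concept *assigns to every $Q\ge1$ a map $\theta:\mathbb R^Q\to\mathbb R^p$, for some $p$, and a partial order on $\mathbb R^p$. For $x,y\in D^Q$ we write $x\prec y$ if $\theta(x)$ is strictly below $\theta(y)$. A feasible solution $F$ is* optimal *if no feasible $F'$ satisfies $f(F')\prec f(F)$.*

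We write $x\sim y$, and speak of a *tie*, if neither $x\prec y$ nor $y\prec x$. We write $x\precsim y$ if $x\prec y$ or $x\sim y$.

Problems with two feasible solutions determine $\prec$, and we identify concepts that have the same relations $\prec$. Every family of strict partial orders on the sets $D^Q$ arises from a concept, with $\theta=\mathrm{id}$.

Two-solution problems also show that regularity is equivalent to
$$\max_q x_q<\max_q y_q\ \Longrightarrow\ x\prec y. \tag{1}$$
For $Q=1$ this says that $\prec$ is $<$, so regularity implies normalization.

**Definition 5** (Ehrgott [6]) *Let $F^*$ be optimal for a problem, let $1\le i_1<\dots<i_k\le Q$ with $k\ge1$, and put*
$$\mathcal F^*=\{F\in\mathcal F\mid f_q(F)=f_q(F^*)\text{ for all }q\notin\{i_1,\dots,i_k\}\}.$$
*The* reduced problem *has feasible set $\mathcal F^*$ and objectives $(f_{i_1},\dots,f_{i_k})$. The concept has the* reduction property *if the optimal solutions of every reduced problem are exactly the optimal solutions of the original problem that lie in $\mathcal F^*$.*

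The remaining objectives keep their order. This is necessary for lexicographic optimality to have the reduction property, as it does in [6, Table 3]. The reduced problem is an ordinary problem with $k$ objectives, as in the induction of [6].

One could instead let the objectives carry names or individual weights into the reduced problem. We do not classify that larger family of concepts. It still contains Example 1.

Although Definition 4 allows partial orders, reduction forces a complete preorder.

**Proposition 1** *A solution concept has the reduction property if and only if*

(P1) *$\precsim$ is transitive on every $D^Q$, and*

(P2) *for $Q\ge2$ and $x_q=y_q$, deleting the $q$-th component from $x$ and $y$ does not change their comparison.*

**Proof:**
Assume (P1) and (P2). Since $\mathcal F^*$ contains an optimal solution, (P1) shows that $F\in\mathcal F^*$ is optimal if and only if $f(F)\precsim f(F')$ for all $F'\in\mathcal F^*$. By (P2) this means that $F$ is optimal for the reduced problem.

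Now assume reduction. For (P2), take the problem with objective vectors $x,y$ and fix the $q$-th objective. Both solutions stay feasible, so the optimal set is unchanged. Next we show
$$x\prec y\sim z\ \text{ and }\ y_q=z_q\ne x_q\text{ for some }q\quad\Longrightarrow\quad x\prec z. \tag{2}$$
We may assume $y\neq z$, so $Q\ge2$. If $x\not\prec z$, then $z$ is optimal in $\{x,y,z\}$. Fixing the $q$-th objective at $z_q$ leaves $y$ and $z$, and by (P2) both are optimal for the reduced problem. Hence $y$ is optimal in $\{x,y,z\}$, which contradicts $x\prec y$.

Let $x\prec y\sim z$ with $y\neq z$. The three vectors are then distinct. By (P2), their concatenations satisfy
$$(x,y)\prec(y,y)\sim(y,z)\sim(z,z)\sim(z,y).$$
In each of the three ties the two vectors agree on one half, and $(x,y)$ differs from them on that half. Applying (2) three times gives $(x,y)\prec(z,y)$, so $x\prec z$.

Since $\prec$ is transitive, we conclude that $x\prec y\precsim z$ implies $x\prec z$. This is equivalent to (P1). □

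The concept of Example 1 satisfies (1), (P1) and (P2), so it refutes Theorem 1 of [6]. The proof given there applies reduction to two concepts with the same constraint, although only one of them is known to have an optimal solution satisfying it. In Table 1 the constraint is $f_2=3$, and no Lex-MO solution satisfies it.

All ordered groups below are abelian and totally ordered. A subgroup $H$ is *convex* if $|g|\le|h|$ and $h\in H$ imply $g\in H$. The convex subgroups form a chain under inclusion. Let $\langle g\rangle$ be the smallest one that contains $g$.

We write $g\ll h$ if $n|g|<|h|$ for all positive integers $n$, that is, if $h\notin\langle g\rangle$. Adding finitely many elements $g\ll h$ to $h$ changes neither the sign of $h$ nor $\langle h\rangle$.

**Proposition 2** *Suppose that a concept has the reduction property. Then there are an ordered group $G$ and maps $u_r:D\to G$, $r\in\mathbb Q$, such that for all $Q$, all $x,y\in D^Q$ and all rationals $r_1<\dots<r_Q$,*
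$$x\precsim y\iff\sum_{q=1}^Q\big(u_{r_q}(y_q)-u_{r_q}(x_q)\big)\ge0. \tag{3}$$

**Proof:**
We view a pair of vectors $x,y$ as a list of columns $(x_q,y_q)$. Suppose that $x\precsim y$ and $x'\precsim y'$, and merge the two lists in any way that preserves the order within each. The resulting vectors satisfy $X\precsim Y$, and $X\prec Y$ if one of the two comparisons is strict. To see this, change first $x$ to $y$ and then $x'$ to $y'$, using (P2) and (P1). The same holds for any finite number of lists.

Let $W$ be the rational vector space with basis $[r,a]$, where $r\in\mathbb Q$ and $a\in D$. If $x\precsim y$ and $r_1<\dots<r_Q$, we call $\sum_q([r_q,y_q]-[r_q,x_q])$ a *weak* element. We call it *strict* if $x\prec y$.

We claim that weak elements $w_1,\dots,w_n$, at least one of them strict, cannot have sum zero. Suppose they do. Regard each column $(a,b)$ that some $w_j$ places at position $r$ as an arc from $a$ to $b$. For fixed $r$, every value has equal indegree and outdegree, so these arcs decompose into directed cycles.

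Consider one such cycle $a_1,\dots,a_k$, with indices modulo $k$, and put $z^i=(a_i,\dots,a_{i+k-1})$. By (P1) one of these rotations, say $z^i$, is greatest, so that $z^{i+1}\precsim z^i$. List the columns of the cycle starting with $(a_i,a_{i+1})$. This block of columns is the pair of vectors $z^i,z^{i+1}$.

Now list all columns by increasing position, and within one position block by block. Call the resulting vectors $X,Y$. Each $w_j$ has at most one column at each position, so the list is a merge of the $n$ given comparisons, and $X\prec Y$. It is also a concatenation of the blocks, so $Y\precsim X$. This contradiction proves the claim.

Let $C$ be the convex cone generated by the weak elements, and let $N=C\cap(-C)$. After clearing denominators, the claim shows that no strict element lies in the subspace $N$.

The image of $C$ in $G=W/N$ is a pointed convex cone. By Zorn's lemma it lies in a maximal pointed convex cone $P$. If $v\notin-P$, then $P+\mathbb Q_{\ge0}v$ is still pointed, so $v\in P$. Hence $P$ is the nonnegative cone of a total order on $G$. Weak elements are nonnegative in this order and strict elements are positive. Taking $u_r(a)$ to be the class of $[r,a]$ gives (3). □

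The maps $u_r$ may depend on $r$. Theorem 1 will show that this dependence always amounts to a scan, in the following sense.

**Definition 6** *A* sum-scan concept *is given by a scan, an ordered group $G$, a map $u:D\to G$, and convex subgroups $G_t$, $t\in T$, with $G_0=\{0\}$ and $G_t\subseteq G_{t'}$ for $t\le t'$. Put*
$$s(x,y)=\sum_q\big(u(y_q)-u(x_q)\big).$$
*If $s(x,y)\notin G_{t(x,y)}$, then $x\prec y$ if and only if $s(x,y)>0$. Otherwise $x\prec y$ if and only if the scan prefers $x$.*

**Proposition 3** *Every sum-scan concept is a solution concept with the reduction property.*

**Proof:**
The relation $\prec$ is asymmetric, and $x\sim y$ holds exactly when $t(x,y)=0$ and $s(x,y)=0$. Property (P2) is immediate. We prove (P1), which also shows that $\prec$ is a strict partial order.

Let $x\precsim y\precsim z$ and $t=\max\{t(x,y),t(y,z)\}$. By (U) we have $t(x,z)\le t$. Each of $s(x,y)$ and $s(y,z)$ is positive or lies in $G_t$. If one of them is outside $G_t$, then their sum $s(x,z)$ is positive and outside $G_t$, so $x\prec z$. We may therefore assume that all three lie in $G_t$. If $t=0$, then $x\sim z$.

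Let $t\ne0$. Take the first index $q$, or the last one if $t$ is backward, with $\max\{d(x_q,y_q),d(y_q,z_q)\}=t$. Write $a,b,c$ for $x_q,y_q,z_q$. If $d(a,b)=t$, then $q$ is decisive for $x,y$, so $a\lhd b$. Likewise $d(b,c)=t$ implies $b\lhd c$.

If both levels equal $t$, then $a\lhd c$ and $d(a,c)=t$ by (S2). If only one does, then $d(a,c)=t$ by (U). In that case $c\trianglelefteq a$ is impossible, because by (S2) it would force the other level to be at least $t$. So again $a\lhd c$.

At all earlier (respectively later) indices $i$ we have $d(x_i,z_i)<t$ by (U). Thus $t(x,z)=t$, the index $q$ is decisive for $x,z$, and $x\prec z$. □

## 4 Characterization of Reduction and Regularity

We first treat the reduction property on its own.

**Theorem 1** *A solution concept has the reduction property if and only if it is a sum-scan concept.*

**Proof:**
One direction is Proposition 3. For the other, take $G$ and $u_r$ from Proposition 2. An *interval* means $I=[r,r']$ with rational $r<r'$. For a pair $e=(a,b)\in D^2$ put
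$$g_r(e)=u_r(b)-u_r(a),\qquad h_e(I)=g_r(e)-g_{r'}(e),\qquad \mu_e(I)=|h_e(I)|.$$
The element $h_e(I)$ is the sum in (3) for $x=(a,b)$ and $y=(b,a)$. Its sign is therefore independent of $I$. It follows that $g_r(e)$ is monotone in $r$, and that $\mu_e$ is additive on adjacent intervals.

Let $H(e)=\bigcup_I\langle\mu_e(I)\rangle$. This is a convex subgroup, and each of its elements lies in $\langle\mu_e(I)\rangle$ as soon as $I$ contains a suitable interval. We call $e$ *active* if $H(e)\ne\{0\}$. In that case $\mu_e(I)>0$ for all $I$.

*Step 1: directions.* For active pairs $e,e'$ consider the statements

- $\Phi(e,e')$: $\ \mu_{e'}(J)\ll\mu_e(I)$ whenever $\min I<\min J$,
- $\Psi(e,e')$: $\ \mu_{e'}(J)\ll\mu_e(I)$ whenever $\max I>\max J$.

We claim that exactly one of $\Phi(e,e')$ and $\Psi(e',e)$ holds. They contradict each other when $I$ lies to the left of $J$, that is, when $\max I<\min J$. For such intervals, $\mu_e(I)-\mu_{e'}(J)$ is the sum in (3) for one fixed pair of vectors in $D^4$. So its sign does not depend on $I$ and $J$.

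Suppose this sign is nonnegative, and let $I,J$ be any intervals with $\min I<\min J$. For every $n$, the interval $I$ contains $n+1$ disjoint intervals to the left of $J$. Hence $\mu_e(I)\ge(n+1)\mu_{e'}(J)$, and $\Phi(e,e')$ holds. If the sign is negative, the mirror argument gives $\Psi(e',e)$. This proves the claim.

In particular, each active $e$ satisfies exactly one of $\Phi(e,e)$ and $\Psi(e,e)$. We call it *forward* in the first case and *backward* in the second.

Let $e$ be forward and $H(e')=H(e)$. Suppose that $\Psi(e',e)$ holds, and fix $J$. For any interval $K$, choose $I$ to the left of both $J$ and $K$. Then
$$\mu_e(K)\ll\mu_e(I)\ll\mu_{e'}(J).$$
As $K$ is arbitrary, $\mu_{e'}(J)\notin H(e)$, a contradiction. Hence $\Phi(e,e')$ holds. By the mirror argument, $\Psi(e',e)$ would hold if $e'$ were backward. So $e'$ is forward.

We have shown that active pairs $e,e'$ with $H(e)=H(e')$ have the same direction. They satisfy $\Phi(e,e')$ if it is forward and, by symmetry, $\Psi(e,e')$ if it is backward.

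*Step 2: the scan.* Put $d(a,b)=H((a,b))$, and let $T$ be the set of these subgroups, ordered by inclusion. The map $d$ is symmetric because $h_{(b,a)}=-h_{(a,b)}$. Step 1 gives each level $t\ne0$ a direction. Let $\varepsilon_t=1$ for forward levels and $\varepsilon_t=-1$ for backward levels.

Define $a\trianglelefteq b$ to mean that $d(a,b)=0$, or that $d(a,b)=t\neq0$ and $\varepsilon_th_{(a,b)}>0$. This relation is complete and satisfies (S1).

Let $a\trianglelefteq b\trianglelefteq c$ and $t=\max\{d(a,b),d(b,c)\}$. We use the identity $h_{(a,c)}=h_{(a,b)}+h_{(b,c)}$.

- If $t=0$, then $d(a,c)=0$.
- If both levels equal $t\ne0$, the two summands have the same sign $\varepsilon_t$.
- If only one level equals $t$, then on all sufficiently large intervals the summand of lower level is $\ll$ the other one, which has sign $\varepsilon_t$.

In the last two cases $d(a,c)=t$ and $\varepsilon_th_{(a,c)}>0$. Thus $\trianglelefteq$ is transitive and (S2) holds.

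*Step 3: the comparison.* Let $u=u_0$, and let $G_t$ be the subgroup $t$ itself. Given $x,y\in D^Q$, put $e_i=(x_i,y_i)$, $t=t(x,y)$ and $s=s(x,y)$. For any $r_1<\dots<r_Q$, the sum in (3) is
$$\Delta=s+\sum_i\big(g_{r_i}(e_i)-g_0(e_i)\big).$$
All terms after $s$ lie in $G_t$. If $s\notin G_t$, then $\Delta$ has the sign of $s$. If $s\in G_t$ and $t=0$, then $\Delta=0$. Both cases agree with Definition 6.

It remains to treat $s\in G_t$ with $t\ne0$. Let $q$ be the decisive index. Let $H'$ be the largest of the groups $H(e_i)$ that are properly contained in $G_t$, or $\{0\}$ if there is none. Choose an interval $K$ with $s\in\langle\mu_{e_q}(K)\rangle$ and $\mu_{e_q}(K)\notin H'$.

If $t$ is forward, choose $r_1<\dots<r_Q<0$ with $r_q<\min K$. Then
$$\Delta=s+\sum_i h_{e_i}([r_i,0]).$$
By $\Phi(e_q,e_q)$ we have $\mu_{e_q}(K)\ll h_{e_q}([r_q,0])$. Hence $s$ and all terms in $H'$ are $\ll h_{e_q}([r_q,0])$. Every other term with $i\neq q$ has level $t$ and $i>q$, so it is $\ll h_{e_q}([r_q,0])$ by $\Phi(e_q,e_i)$. Thus $\Delta$ has the sign of $h_{e_q}$.

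If $t$ is backward, choose $0<r_1<\dots<r_Q$ with $r_q>\max K$. Then $\Delta=s-\sum_i h_{e_i}([0,r_i])$. The same argument with $\Psi$ shows that $\Delta$ has the sign of $-h_{e_q}$.

In both cases $\Delta>0$ if $x_q\lhd y_q$, and $\Delta<0$ otherwise. By (3), the scan decides. □

Once regularity is imposed, the group can be eliminated from the description.

**Proposition 4** *Every scanned Lex-MO rule is a solution concept with the reduction and regularity properties.*

**Proof:**
Let $G$ be the free abelian group with basis $u(a)$, $a\in D$. Call a nonzero element positive if the largest $a$ occurring in it has a positive coefficient. Let $G_t$ be generated by the $u(a)$ with $a\in L_t$. It is convex because $L_t$ is a lower set.

If $\Theta(x)=\Theta(y)$, then $s(x,y)=0$. Otherwise $s(x,y)$ is positive exactly when Lex-MO prefers $x$, and it lies in $G_t$ exactly when $m(x,y)\in L_t$. So the rule is a sum-scan concept, and Proposition 3 gives reduction.

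To verify (1), let $\max_q x_q<\max_q y_q=c$. Then $m(x,y)=c$. If $c\notin L_{t(x,y)}$, Lex-MO decides and $x\prec y$. Otherwise $t(x,y)\ne0$. Let $a<b$ be the two values at the decisive index $q$. Since $b\le c$, condition (C) gives $b=c$ and $a\lhd b$. The value $c$ does not occur in $x$, so $y_q=b$ and $x\prec y$. □

The next theorem takes the place of Theorem 1 of [6].

**Theorem 2** *A solution concept has the reduction and regularity properties if and only if it is a scanned Lex-MO rule.*

**Proof:**
By Proposition 4, only necessity remains. We use the objects constructed in the proof of Theorem 1. By (1) with $Q=1$, every $u_r$ is strictly increasing. We first show
$$g_{r'}(a,b)\ll g_r(b,c)\qquad\text{for all }a\le b<c\text{ and all }r,r'. \tag{4}$$
Since $g_{r'}(a,b)$ is monotone in $r'$, for every $n$ there are distinct positions $p_1,\dots,p_n\ne r$ with $g_{p_j}(a,b)\ge g_{r'}(a,b)\ge0$. Compare $x=(b,\dots,b)$ with the vector $y$ that has $c$ at position $r$ and $a$ at the positions $p_j$. By (1) and (3),
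$$g_r(b,c)>\sum_jg_{p_j}(a,b)\ge n\,g_{r'}(a,b).$$
This proves (4). In particular, $\langle u(c)-u(b)\rangle$ is the same for all $b<c$.

Put $L_0=\emptyset$, and for $t\ne0$ put
$$L_t=\{c\in D\mid u(c)-u(b)\in G_t\text{ for all }b\in D\text{ with }b\le c\}.$$
These are nested lower sets, because $u$ is increasing and the $G_t$ are convex and nested. For every $t$ and all $b<c$, we have $c\in L_t$ if and only if $u(c)-u(b)\in G_t$.

If $\Theta(x)=\Theta(y)$, then $s(x,y)=0$ and the scan decides. Otherwise let $k_a$ be the multiplicity of $a$ in $y$ minus its multiplicity in $x$, and let $m=m(x,y)$. Since $\sum_a k_a=0$, there is a largest $b<m$ with $k_b\ne0$, and
$$s(x,y)=k_m\big(u(m)-u(b)\big)-\sum_{a<b}k_a\big(u(b)-u(a)\big).$$
By (4) the first term dominates. Hence $s(x,y)>0$ exactly when Lex-MO prefers $x$, and $s(x,y)\in G_t$ exactly when $m\in L_t$. The concept therefore compares vectors as in Definition 3.

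It remains to check (C). Let $a<b$ and $t=d(a,b)$. If $c>b$, then (4) gives $\mu_{(a,b)}(I)\ll u(c)-u(b)$ for all $I$. So $u(c)-u(b)\notin G_t$, and $c\notin L_t$. If $b\in L_t$, the scan decides between the one-component vectors $(a)$ and $(b)$, and (1) forces $a\lhd b$. □

We can also say exactly when two lists of data define the same rule. For $t\neq0$ let
$$M_t=\{c\in D\mid d(b,c)\le t\text{ for some }b<c\}.$$

**Proposition 5** *Two scanned Lex-MO rules coincide if and only if they have the same scan, up to renaming the levels, and the same sets $L_t\cap M_t$ for all $t\ne0$.*

**Proof:**
Let $\Theta(x)\ne\Theta(y)$ and $t=t(x,y)\ne0$. By (U), the relation $d(a,b)\le t$ is an equivalence. Each of its classes contains equally many components of $x$ and of $y$. The class of $m(x,y)$ therefore contains a second value with different multiplicities, and this value is smaller than $m(x,y)$. Hence $m(x,y)\in M_t$, and only $L_t\cap M_t$ matters.

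Conversely, Definition 3 shows that the data can be read off from $\prec$:

1. $d(a,b)=0$ if and only if $(a,b)\sim(b,a)$.
2. $a\lhd b$ if and only if $(a,b,b,a)\prec(b,a,a,b)$.
3. For $a\lhd b$, the level $d(a,b)$ is forward if and only if $(a,b)\prec(b,a)$.
4. For $a\lhd b$ and $a'\lhd b'$, we have $d(a,b)\ge d(a',b')$ if and only if $(a,b,b',a',a',b',b,a)\prec(b,a,a',b',b',a',a,b)$.
5. Let $a\lhd a'$, $t=d(a,a')$, $b<c$ and $d(b,c)\le t$. Then $c\in L_t$ if and only if $(a,a',c,a',a)\prec(a',a,b,a,a')$.

In items 1 to 4 the two vectors are rearrangements of each other, so the scan decides. In item 5 the scan prefers the first vector and Lex-MO prefers the second. □

We now identify what is missing from the hypotheses of [6]. The *tie graph* of a concept has vertex set $D$. It joins $a$ and $b$ if $\{x_q,y_q\}=\{a,b\}$ for some tie $x\sim y$ and some index $q$.

**Corollary 1** *A solution concept is Lex-MO if and only if it has the reduction and regularity properties and its tie graph is connected.*

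**Proof:**
Lex-MO has both properties by Proposition 4, and it ties $(a,b)$ with $(b,a)$. Conversely, a scanned Lex-MO rule ties $x$ and $y$ only if $t(x,y)=0$. So $d$ vanishes on all edges of the tie graph. Connectedness and (U) give $T=\{0\}$. □

For $D=\mathbb N$ it is thus enough to require $(a,a+1)\sim(a+1,a)$ for all $a$.

Invariance under changes of scale cannot replace the condition on ties, but it leaves only finitely many concepts. For $D=\mathbb R$, call a concept *ordinal* if $\prec$ is preserved by every increasing bijection of $\mathbb R$, applied to all components.

**Corollary 2** *For $D=\mathbb R$, exactly 19 ordinal solution concepts have the reduction and regularity properties.*

**Proof:**
Increasing bijections act transitively on increasing tuples of any given length, and they preserve the five tests in the proof of Proposition 5. So either $T=\{0\}$, which gives Lex-MO, or $\trianglelefteq$ is one of $\le$ and $\ge$ and all nonzero levels have the same direction. The second alternative allows four choices of order and direction.

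Moreover, $d(a,b)$ and $d(b,c)$ compare in the same way for all $a<b<c$, and $d(a,c)$ is their maximum. There are three cases.

- If $d(a,b)=d(b,c)$, there is a single nonzero level $t$, and (C) forces $L_t=\emptyset$. This gives 4 rules.
- If $d(a,b)>d(b,c)$, then $d(a,c)=t_a$ depends only on the smaller value $a$ and decreases strictly with it. Here $M_{t_a}=(a,\infty)$, and this set is disjoint from $L_{t_a}$ by (C). We may take all $L_t$ empty, which gives 4 rules.
- If $d(a,b)<d(b,c)$, then $d(a,c)=t_c$ depends only on the larger value $c$ and increases strictly with it. Here $L_{t_c}\subseteq M_{t_c}=(-\infty,c]$ by (C). By invariance, $L_{t_c}$ is $\emptyset$ for all $c$, or $(-\infty,c)$ for all $c$, or $(-\infty,c]$ for all $c$. The last option satisfies (C) only if $\trianglelefteq$ is $\le$. This gives $4+4+2$ rules.

All these data satisfy Definition 3 and define ordinal concepts. They are distinct by Proposition 5. The total is $1+4+4+10=19$. □

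Finally we weaken regularity. Let $D$ be $\mathbb N_0$ or $[0,\infty)$. Call a concept *homogeneous* if $x\prec y\iff\lambda x\prec\lambda y$ for all $\lambda\in D\setminus\{0\}$. Let $\rho(Q)$ be the supremum of
$$\frac{\max_q f_q(F)}{\min_{F'\in\mathcal F}\max_q f_q(F')}$$
over all problems with $Q$ objectives and positive denominator, and all their optimal solutions $F$.

The next result is similar in spirit to the dichotomy between leximin and utilitarian rules in [4]. Its proof uses the standard tensor power trick.

**Corollary 3** *Let $D$ be $\mathbb N_0$ or $[0,\infty)$. Suppose that a normalized homogeneous concept has the reduction property and ties $(0,1)$ with $(1,0)$. Then either it is Lex-MO, or there is $\delta>0$ with $\rho(Q)\ge Q^\delta$ for all large $Q$. In particular, $\rho(Q)=Q^{o(1)}$ forces Lex-MO.*

**Proof:**
Apply Theorem 1. Homogeneity gives $(0,\lambda)\sim(\lambda,0)$, so $d(0,\lambda)=0$ for all $\lambda\in D$, and $T=\{0\}$ by (U). The concept therefore minimizes $\sum_q u(x_q)$. We may assume $u(0)=0$, and $u$ is strictly increasing by normalization. If the concept is regular, it is Lex-MO by Corollary 1.

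Otherwise there are $x,y\in D^n$ with $y\precsim x$ and $b=\max_q x_q<\max_q y_q=c$. Then $u(c)\le n\,u(b)$, which forces $b>0$ and $n\ge2$. This inequality says that $(c,0,\dots,0)\precsim(b,\dots,b)$ in $D^n$. By homogeneity, $u(\lambda c)\le n\,u(\lambda b)$ for all $\lambda\in D\setminus\{0\}$. Iterating gives $u(c^k)\le n^ku(b^k)$ for all $k\geq1$.

For $Q\ge n^k$ it follows that $(c^k,0,\dots,0)\precsim(b^k,\dots,b^k)$ in $D^Q$. The first vector is then optimal in the problem consisting of these two. Hence $\rho(Q)\ge(c/b)^{\lfloor\log_nQ\rfloor}$ for $Q\ge n$, and any positive $\delta<\log_n(c/b)$ will do. □

The bound $Q^{o(1)}$ cannot be relaxed to $Q^\delta$ for any fixed $\delta>0$. Minimizing $\sum_q x_q^{1/\delta}$ satisfies the other hypotheses and has $\rho(Q)\le Q^\delta$.

**Example 2** Table 2 places several concepts on $D=\mathbb N$ in the classification.

| Solution concept | Reduction | Regularity | Description |
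|---|---|---|---|
| Pareto | no | no | violates (P1) |
| Max-ordering | no | yes | violates (P2) |
| Sum of the objectives | yes | no | $T=\{0\}$, $u=\mathrm{id}$ |
| Lexicographic | yes | no | one forward level, $G=\{0\}$ |
| Lex-MO | yes | yes | $T=\{0\}$, $L_0=\emptyset$ |
| Lex-MO, ties broken lexicographically | yes | yes | one forward level, $L_t=\emptyset$ |
| Minimizing $\psi$ | yes | yes | forward levels $t_c$, $L_{t_c}=\{a\mid a\le c\}$ |

Table 2: Solution Concepts in the Classification

## 5 Conclusions

We have determined all solution concepts, in the sense of Definitions 4 and 5, that have the reduction property, and all those that are regular as well. The proofs use problems with arbitrarily many objectives. We make no claim about concepts defined only for a bounded number of them.

For a decision maker who accepts reduction, the results mean the following.

- The concept ranks all objective vectors of equal length by a complete preorder, even if it was specified by a partial order.
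- The positions of the objectives can influence the ranking only through a forward or backward scan at each level.
- Regularity alone does not lead to Lex-MO solutions. A regular concept is Lex-MO exactly when its ties connect all objective values.
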